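# Near-Tight Bounds for Listing Euler Tours in the k-Machine Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandurangan, Robinson, and Scquizzato showed that $k$ machines, holding a random vertex partition of an $n$-vertex graph and joined by links of polylogarithmic bandwidth, can decide connectivity in $\tilde O(n/k^2)$ rounds. They obtained the same quadratic speed-up for spanning trees by letting any machine output any edge, and asked whether other fundamental graph problems scale superlinearly in $k$.

We show that a close relative of connectivity does not. Their algorithm decides in $\tilde O(n/k^2)$ rounds whether a graph has an Euler tour. We prove that *listing* a tour, that is, outputting the position of every edge, takes $\tilde\Theta(n/k)$ rounds for $k_0\le k\le n/\log^2 n$, where $k_0$ is a constant. The lower bound holds for randomized algorithms that may choose any tour and output any edge at any machine. The upper bound is independent of the number of edges.

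The method has two further consequences. Listing $\lambda$ edge-disjoint $s$-$t$ paths needs $\tilde\Omega(n\sqrt\lambda/k^2)$ rounds for $\log^4 n\le\lambda\le\min\{k^2,n/10\}$. Also, adding machines can cause a polynomial slowdown. For a constant $C$ and degree bound $\Delta\ge C\log n$, $(2\Delta-1)$-edge coloring needs no communication when $k\le\Delta/(C\log n)$, but takes $\tilde\Theta(n\Delta/k^2)$ rounds when $C\Delta\le k\le n/\log^2 n$.

## 1 Introduction

A large graph is spread over many machines in the hope that more machines will finish sooner. The $k$-machine model of Klauck et al. [8] makes this precise by asking how the number of communication rounds decreases with $k$. Since the network has $\Theta(k^2)$ links, one may hope for a speed-up quadratic in $k$.

Pandurangan, Robinson, and Scquizzato [10] achieved this for connectivity, minimum spanning tree (MST), and several verification problems, all in $\tilde O(n/k^2)$ rounds. For spanning trees the output criterion is decisive. If the machines of both endpoints must report each tree edge, then $\tilde\Omega(n/k)$ rounds are needed [8]. The faster algorithm requires only that some machine report it. Their paper closes by asking about higher-order connectivity, and about superlinear scaling for other fundamental problems.

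We show that the quadratic speed-up does not extend to listing Euler tours. A graph without isolated vertices has such a tour exactly when it is connected and all degrees are even, so existence is decided in $\tilde O(n/k^2)$ rounds by [10]. Listing the tour takes $\tilde\Theta(n/k)$ rounds for $k_0\le k\le n/\log^2 n$, even under the relaxed output criterion.

Neither of the usual explanations accounts for this bound. The first is output size. The output is never sent over the network, and the algorithm lists up to $\Theta(n^2)$ edges while exchanging $\tilde O(nk)$ bits. The second is a bottleneck in the network. However the machines are divided into two groups, the groups can solve the problem with the number of bits that cross between them in $\tilde O(n/k^2)$ rounds (Section 4). The cost comes from making the outputs of many machines fit together.

### 1.1 The Model

There are $k$ machines $M_1,\dots,M_k$, with $2\le k\le n$. In each synchronous round, every machine may send up to $B=\operatorname{polylog} n$ bits to every other machine. Local computation is free.

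The input is a simple undirected graph $G$ on $V=[n]$. Each vertex $v$ is placed on an independent, uniformly random *home machine* $h(v)$. A machine's *view* consists of the edges incident to its vertices, together with the homes of their endpoints. In the lower bounds, all machines may also know the whole partition and share random bits.

Each machine outputs a finite set of records, and the union of these sets must be a solution. Any machine may output any record, and several may output the same one. A *listing* of edge-disjoint trails consists of the records $(e,a,j)$ such that $e$ is the $j$-th edge of trail number $a$. An Euler tour is listed as a single trail.

The lower bounds apply to algorithms that stop within $T$ rounds and, on every legal input, are correct with probability at least $2/3$ over the partition and the random bits. The upper bounds hold with high probability (w.h.p.). We assume that $n$ is sufficiently large, and $\log$ has base 2. As in [10], $\tilde O$ hides a polylogarithmic factor and additive term, and $\tilde\Omega$ hides a polylogarithmic factor.

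### 1.2 Our Contributions and Techniques

The main result, in Section 2, is that listing an Euler tour needs $\Omega(n/(kB\log k))$ rounds for $k_0\le k\le n/\log^2 n$. The proof gives $\Omega(nk/\log k)$ bits even if every message is visible to all machines. It combines three ideas.

*1. Splitting the machines three ways.* Two machines know each edge between them, so their inputs are dependent. We divide the machines into classes $I,J,K$ and fix all edges except those between $I$ and $J$. The outputs of $K$ become constants, and the machines of $I$ become independent.

*2. Disjoint claims.* Suppose independent players claim slots, and no slot is claimed twice. We show that unless this event is exponentially unlikely, a short string predicts who makes most of the claims.

*3. Local patterns along a trail.* Among five consecutive edges of a trail there is typically a position that one machine claims and another machine ties to a particular vertex. Predicting the claimant then predicts that this vertex has a neighbor on the claimant's machine. In a sparse random graph most such predictions are wrong.

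Section 3 applies the method to edge-disjoint paths, the standard witnesses of higher $s$-$t$ connectivity (Theorem 2), and to edge coloring (Theorem 3). Section 4 gives the matching algorithm for Euler tours (Theorem 4).

### 1.3 Related Work

The closest lower bounds in this model are in [8] and [11]. The $\tilde\Omega(n/k)$ spanning tree bound of [8] depends on the strict output criterion. The General Lower Bound Theorem of [11] allows relaxed output and charges a machine for what its output reveals about the input. It gives $\tilde\Omega(n/k^2)$ for PageRank and $\tilde\Omega(m/k^{5/3})$ for triangle enumeration in dense $m$-edge graphs. Both problems admit superlinear speed-up. Our argument instead charges for the dependence among the outputs.

When edges rather than vertices are partitioned, Woodruff and Zhang [15] prove $\tilde\Omega(nk)$-bit bounds for connectivity and related problems with point-to-point messages. Konrad, Robinson, and Zamaraev [9] prove $\Omega(n)$-bit blackboard bounds for problems whose solution is the union of local outputs. Chang et al. [3] study two-party edge coloring. Disjoint claims on tasks appear in the task allocation problem of Drucker, Kuhn, and Oshman [4].

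Lemma 2 borrows two known ideas. It pays for conditioning on a rare event with relative entropy, as in parallel repetition [13]. It also conditions on a few random coordinates, as in correlation rounding [12].

Euler tours have been studied on the PRAM [1] and in streaming [5], where the output is usually a successor pointer for each edge. Our lower bound is for positions and does not cover that format. The algorithm in Section 4 combines local cycle removal and trail compression, related to those in [5, 7], with PRAM simulation [2]. We know of no earlier lower bound for constructing Euler tours in the $k$-machine model.

## 2 The Lower Bound for Euler Tours

In this section we prove the main result. As a warm-up, consider two ways of avoiding communication. The machines could divide the positions among themselves in advance. But when the tour reaches a vertex, the owner of the next position usually has no edge there. Alternatively, each machine could choose positions that suit its edges. But then different machines choose the same position. The proof shows that little communication cannot resolve both difficulties.

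### 2.1 Overview of the Proof

The hard input is a random graph whose average degree is a small constant times $k$, completed to an Eulerian graph. Fixing the transcript turns an algorithm into a rule that uses no communication (Section 2.2). We show that any one rule succeeds on a typical input with probability $\exp(-\Omega(nk/\log k))$. The main estimate is in Section 2.3, and Sections 2.4 and 2.5 apply it to trails. A union bound over transcripts finishes the proof.

### 2.2 From Algorithms to Rules

Fix the partition. A *rule* specifies, for each machine, a function from its view to its output.

**Lemma 1.** *Fix the partition and the random bits of a $T$-round algorithm, and let $L=(B+1)k^2T$. There is a set of at most $2^L$ rules such that, on every input, the algorithm's outputs are those of one of the rules.*

*Proof.* In a round, each directed link carries one of fewer than $2^{B+1}$ strings, counting the empty one. Hence there are at most $2^L$ transcripts. Given the transcript, a machine's output is a function of its view. ∎

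We will draw the input from a distribution that is independent of the partition and is legal with probability $1-o(1)$. Suppose the partition has some desired property with probability $1-o(1)$. By averaging, we can fix a partition with that property, and the random bits, so that the algorithm succeeds with probability at least $1/2$ over the input. We call this step *fixing the randomness*.

A partition is *balanced* if each machine has at most $2n/k$ vertices. For $k\le n/\log^2 n$, a Chernoff bound shows that this holds with probability $1-o(1)$.

### 2.3 Disjoint Claims

Let $I$ be a set of at most $k$ players with independent, finitely valued inputs $X_i$. Let $Q$ be a set of at most $q$ *slots*, where $q$ is a positive integer. Each slot $x$ has a fixed set $U_x\subseteq V$ of size at most $b$, where $b\ge1$. Write $U(S)=\bigcup_{x\in S}U_x$.

The input $X_i$ determines a set $S_i\subseteq Q$ of claimed slots and a set $N_i\subseteq V$. For each $i$, assume that the events $u\in N_i$, for $u\in V$, are independent and have probability at most $p$. The *score* is
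$$\sum_{i\in I}|N_i\cap U(S_i)|.$$

**Lemma 2.** *Let $0<\gamma\le1$ and $p\le\gamma/(8b)$. The probability that the sets $S_i$ are pairwise disjoint and the score is at least $\gamma q$ is at most*
$$\exp\left(-\frac{\gamma^3q}{128\,b^2\ln(k+1)}\right).$$

*Proof.* Add unclaimed slots so that $|Q|=q$. Let $W$ be the event in the statement, and assume it has positive probability. Set
$$R=\ln\frac1{\Pr[W]},\qquad \ell=\left\lceil\frac{\gamma q}{4\ln(k+1)}\right\rceil.$$
Write $\mathbb E_W$ for expectation conditioned on $W$. On $W$, let $Y_x\in I\cup\{\bot\}$ be the claimant of slot $x$, with $\bot$ meaning that there is none.

*Step 1: one slot.* Consider a random vector in $\{0,1\}^I$ that always has at most one 1. Let $\pi_i$ be the probability that coordinate $i$ is 1, and let $\sigma=\sum_i\pi_i$. Among product laws, its relative entropy is smallest with respect to the product of its marginals. That minimum is the sum of the marginal entropies minus the joint entropy, which equals
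$$(1-\sigma)\ln(1-\sigma)-\sum_i(1-\pi_i)\ln(1-\pi_i)=\sum_{a\ge2}\frac{\sigma^a-\sum_i\pi_i^a}{a(a-1)}.$$
Every term of the series is nonnegative, and $\sum_i\pi_i^2\le\sigma\max_i\pi_i$. So the relative entropy with respect to any product law is at least
$$\tfrac12\bigl(\sigma-\max_i\pi_i\bigr)^2.\tag{1}$$

*Step 2: predicting the claimants.* For slots $x_1,\dots,x_\ell$, consider the array whose $(i,j)$ entry indicates that $x_j\in S_i$. By data processing, its law given $W$ has relative entropy at most $R$ with respect to its original law.

In the original law the rows are independent. Hence each column, conditioned on the earlier columns, has a product law. Given $W$, each column has at most one 1. We can therefore apply (1) to every term in the chain rule over the columns.

Choose the $x_j$ independently and uniformly, and average over $j$. This yields an index $j\le\ell$ and fixed slots $x_1,\dots,x_{j-1}$ such that $Z=(Y_{x_1},\dots,Y_{x_{j-1}})$ satisfies
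$$\frac1q\sum_{x\in Q}\mathbb E_W\bigl[\delta(x,Z)^2\bigr]\le\frac{2R}{\ell}.$$
Here $\delta(x,z)=\sum_i\pi_i-\max_i\pi_i$, evaluated at $\pi_i=\Pr[Y_x=i\mid W,Z=z]$.

For each value $z$, give each slot to a player who maximizes this probability. This defines a partition $(C_i(z))_{i\in I}$ of $Q$. The number $\delta(x,z)$ is the conditional probability that some other player claims $x$. By Cauchy–Schwarz,
$$\mathbb E_W\sum_i|S_i\setminus C_i(Z)|\le q\sqrt{2R/\ell}.\tag{2}$$

*Step 3: predicted claims score little.* Let $\Phi_z=\sum_i|N_i\cap U(C_i(z))|$. For fixed $z$, in the original law, this is a sum of at most $bq$ independent indicators, each of mean at most $p$. Hence
$$\mathbb E\,e^{\Phi_z}\le e^{2pbq}\le e^{\gamma q/4}.$$
The variable $Z$ takes at most $(k+1)^{\ell-1}\le e^{\gamma q/4}$ values. By Jensen's inequality,
$$\exp(\mathbb E_W\Phi_Z)\le\sum_z\mathbb E_W\,e^{\Phi_z}\le e^R\sum_z\mathbb E\,e^{\Phi_z}\le e^{R+\gamma q/2}.\tag{3}$$

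The score is at most $\Phi_Z+b\sum_i|S_i\setminus C_i(Z)|$. Thus (2) and (3) give
$$\gamma q\le R+\gamma q/2+bq\sqrt{2R/\ell}.$$
It follows that $R\ge\gamma q/4$ or $R\ge\gamma^2\ell/(32b^2)$. Either inequality proves the lemma. ∎

### 2.4 Thin Random Graphs

Fix a partition and a nonempty set $H$ of vertex pairs. Let $\Gamma$ contain each pair of $H$ independently with probability $\rho$, and put $\mu=\rho|H|$. For $\varepsilon\le1/2$, call this distribution *$\varepsilon$-thin* if
$$\rho\cdot|\{v:h(v)=M_i,\ uv\in H\}|\le\varepsilon\quad\text{for every vertex $u$ and machine $M_i$.}$$
In particular, $\rho\le1/2$. Throughout this subsection the distribution is $\varepsilon$-thin.

An edge $uv\in\Gamma$ is *clean* if $h(u)\ne h(v)$, the vertex $v$ is the only $\Gamma$-neighbor of $u$ on $h(v)$, and $u$ is the only $\Gamma$-neighbor of $v$ on $h(u)$. We call $\Gamma$ *typical* if $\mu/2\le|\Gamma|\le2\mu$ and at most $60\varepsilon\mu$ of its edges are not clean.

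**Lemma 3.** *If $\mu\ge\max\{n,80\}$, then $\Gamma$ is typical with probability at least $9/10$.*

*Proof.* The expected number of edges inside machines is at most $\varepsilon n$. Any other edge, given that it is present, fails to be clean with probability at most $2\varepsilon$. So in expectation at most $3\varepsilon\mu$ edges are not clean. By Markov's inequality, the second condition fails with probability at most $1/20$. By Chebyshev's inequality, the first fails with probability at most $4/\mu\le1/20$. ∎

Now fix a set $F$ of pairs disjoint from $H$, and a rule, and apply the rule to $G=\Gamma\cup F$. A *split* is a division of the machines into classes $I,J,K$. There are $3^k$ splits. A pair of $H$ is *live* if it has one endpoint on a machine of $I$ and the other on a machine of $J$. For $M_i\in I$, let $N_i$ be the set of vertices on machines of $J$ that have a $\Gamma$-neighbor on $M_i$.

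Fix a split, and condition on the presence or absence of all pairs that are not live. Then three facts hold.

- The outputs of the machines in $K$ are constants.
- The output of $M_i\in I$ is a function of the set $X_i$ of its live edges, and the $X_i$ are independent.
- The events $u\in N_i$ depend on disjoint sets of pairs, and each has probability at most $\varepsilon$.

This is the setting of Lemma 2 with $p=\varepsilon$.

The output criterion also lets a machine report edges outside its view. Call an edge *foreign* if it occurs in a record output by a machine that hosts neither endpoint.

**Lemma 4.** *For any $y>0$, the probability that every pair occurring in the output is an edge of $G$, and that at least $y$ clean edges are foreign, is at most $3^k2^{-y/27}$.*

*Proof.* Suppose the event occurs. A clean foreign edge involves three distinct machines. In a uniformly random split, it is live and reported by a machine of $K$ with probability at least $1/27$. So for some split, the machines of $K$ report at least $y/27$ live pairs, and all the live pairs they report lie in $\Gamma$.

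For a fixed split, condition as above. The live pairs reported by $K$ form a fixed set. If it has at least $y/27$ members, it lies in $\Gamma$ with probability at most $2^{-y/27}$. Sum over the splits. ∎

### 2.5 Listing Long Trails

Call a family of edge-disjoint trails *$\alpha$-long* if every trail has at least five edges and the total length is at least $\alpha\mu$.

**Lemma 5.** *For every $0<\alpha\le1$ there are $\varepsilon,c>0$ with the following property. Let the distribution of $\Gamma$ be $\varepsilon$-thin. Let $\mathcal F$ be a collection of at most $2^n$ sets, each consisting of at most $2n$ pairs outside $H$. Consider a set of at most $2^L$ rules, where*
$$\max\{L,n\}\le\frac{c\mu}{\ln(k+1)}.$$
*Then, with probability at most $1/5$, there are a rule in the set and an $F\in\mathcal F$ such that the rule, applied to $\Gamma\cup F$, lists an $\alpha$-long family of trails of that graph.*

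*Proof.* Set $\gamma=\alpha/16000$ and $\varepsilon=\gamma/80$. For small enough $c$, Lemma 3 applies and $2n\le\alpha\mu/60$.

Fix a rule and $F$. Let $\mathcal E$ be the event that $\Gamma$ is typical, the rule lists an $\alpha$-long family, and fewer than $\alpha\mu/60$ clean edges are foreign. We first bound $\Pr[\mathcal E]$.

*Good windows.* Suppose $\mathcal E$ occurs. A *window* is a run of five consecutive edges of a listed trail. There are at least $\alpha\mu/10$ edge-disjoint windows. Call an edge *good* if it lies in $\Gamma$, is clean, and is not foreign. At most
$$2n+60\varepsilon\mu+\alpha\mu/60\le\alpha\mu/20$$
edges are not good. So at least $\alpha\mu/20$ edge-disjoint windows contain only good edges.

Traverse such a window in order. Mark an edge $\mathsf L$ if the home of its first endpoint outputs its record, and $\mathsf R$ otherwise. In the latter case, the home of its second endpoint outputs the record. A five-letter word without $\mathsf{LR}$ has the form $\mathsf R^i\mathsf L^{5-i}$. So the window contains $\mathsf{LR}$, $\mathsf{LLL}$, or $\mathsf{RRR}$.

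In each case there are vertices $w,u,v,x$ such that:

1. $wu$ and $uv$ are consecutive edges of the window;
2. $h(w)$ outputs the record of $wu$;
3. $vx$ is an edge of the window at most two positions from $wu$, and $h(v)$ outputs its record.

For $\mathsf{LR}$, name the two edges $wu,uv$ and take $x=u$. For $\mathsf{LLL}$, name the three edges $wu,uv,vx$. For $\mathsf{RRR}$, do the same while reading backwards.

The edges are clean and $w\ne v$. Hence $h(w),h(u),h(v)$ are distinct and $h(x)\ne h(v)$. Call the window *active* for a split if
$$h(w)\in K,\qquad h(u)\in J,\qquad h(v)\in I,\qquad h(x)\notin I.$$
A random split makes it active with probability at least $2/81>1/50$. Thus, whenever $\mathcal E$ occurs, some split has at least $\alpha\mu/1000$ active windows.

*The slots.* Fix a split and condition on the pairs that are not live. We bound the probability that $\mathcal E$ occurs with at least $\alpha\mu/1000$ active windows for this split.

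The records output by $K$ are now fixed. We may assume that there are at most $3\mu$ of them and that they give distinct edges distinct positions $(a,j)$, since otherwise $\mathcal E$ cannot occur.

Declare $(a,j)$ a slot if $K$ outputs a record $(f,a,j')$ with $|j-j'|\le2$. Let $U_{(a,j)}$ consist of the endpoints of all such edges $f$. There are at most $q=\lceil15\mu\rceil\le16\mu$ slots, and each set has at most $b=10$ vertices.

Machine $M_i\in I$ claims the slot $(a,j)$ if it outputs a record $(e,a,j)$ in which $e$ has one endpoint on $M_i$ and the other on a machine outside $I$. In a correct listing the position determines $e$, and $e$ then determines $i$. So on $\mathcal E$ the claimed sets $S_i$ are disjoint.

Consider an active window, and let $M_i=h(v)$. The position of $vx$ is a slot, its set contains $u$, and $M_i$ claims it. The edge $uv$ shows that $u\in N_i$. Thus the pair $(i,u)$ contributes to the score. Since $uv$ is clean, this pair determines $uv$, so different windows give different pairs. The score is therefore at least $\alpha\mu/1000\ge\gamma q$.

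Lemma 2 and a sum over the splits now give
$$\Pr[\mathcal E]\le3^k\exp\bigl(-c_1\mu/\ln(k+1)\bigr),$$
where $c_1>0$ depends only on $\alpha$.

*The union bound.* Apply Lemma 3 once, and Lemma 4 with $y=\alpha\mu/60$ for each rule and each $F$. The probability in the statement is at most
$$\frac1{10}+2^{L+n}\,3^k\left(2^{-\alpha\mu/1620}+e^{-c_1\mu/\ln(k+1)}\right).$$
Since $k\le n$, we have $2^{L+n}3^k\le12^{c\mu/\ln(k+1)}$. Also $\mu/\ln(k+1)\ge1/c$. For small enough $c$, the second summand is therefore at most $1/10$. ∎

### 2.6 Analysis of the Round Complexity

It remains to embed a thin random graph in an Eulerian graph.

**Theorem 1.** *There is a constant $k_0$ such that, for $k_0\le k\le n/\log^2 n$, listing an Euler tour of a connected $n$-vertex graph with even degrees requires $\Omega\bigl(n/(kB\log k)\bigr)$ rounds.*

*Proof.* Take $\varepsilon,c$ from Lemma 5 with $\alpha=1/2$. Fix a Hamiltonian cycle $D$ on $V$ and a Hamiltonian path $P$ edge-disjoint from it. The path exists by Dirac's theorem. Let $H$ consist of all remaining pairs, and set $\rho=\varepsilon k/(2n)$. Then $\mu\ge\varepsilon nk/8$.

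The graph $\Gamma$ has an even number of vertices of odd degree. Pair them consecutively along $P$, and let $P'\subseteq P$ be the union of the subpaths joining the pairs. The input
$$G=\Gamma\cup D\cup P'$$
is simple and connected, and all its degrees are even. Its distribution does not depend on the partition. The set $F=D\cup P'$ has at most $2n$ edges and takes at most $2^n$ values.

Fix the randomness with a balanced partition. The distribution of $\Gamma$ is then $\varepsilon$-thin. If $k_0$ is large enough, then $n\le c\mu/\ln(k+1)$. By Lemma 3, with probability at least $1/2-1/10>1/5$ the algorithm lists a trail of length at least $\mu/2$. Lemmas 1 and 5 imply
$$(B+1)k^2T>\frac{c\mu}{\ln(k+1)}=\Omega\left(\frac{nk}{\log k}\right).\qquad∎$$

The proof uses only the number of transcripts. So for $k_0\le k\le n$ and any fixed balanced partition, it also shows that a shared-blackboard protocol needs $\Omega(nk/\log k)$ bits. With one vertex per machine, this gives $\Omega(n/\log^2 n)$ rounds in the broadcast congested clique with $O(\log n)$-bit messages.

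## 3 Applications

In this section we apply the same lemmas to two other problems.

### 3.1 Listing Edge-Disjoint Paths

Whether two vertices $s$ and $t$ are connected can be verified in $\tilde O(n/k^2)$ rounds [10]. By Menger's theorem, higher edge connectivity between them is witnessed by edge-disjoint paths. Listing such a witness can be polynomially slower, even when it is promised to exist.

**Theorem 2.** *Let $\log^4 n\le\lambda\le\min\{k^2,n/10\}$. Listing $\lambda$ edge-disjoint $s$-$t$ paths, in a graph promised to contain them, requires*
$$\Omega\left(\frac{n\sqrt\lambda}{k^2B\log^{3/2}n}\right)$$
*rounds. When $\lambda=k^2$ lies in this range, the bound is $\tilde\Omega(n/k)$.*

*Proof.* Take $\varepsilon,c$ from Lemma 5 with $\alpha=1/32$. Set
$$\rho=\frac{\varepsilon}{6\log n},\qquad w=\left\lceil\sqrt{8\lambda/\rho}\right\rceil,\qquad r=\left\lfloor\frac n{2w}\right\rfloor,\qquad d=\left\lceil\frac{2\lambda}w\right\rceil.$$
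Then $w=\Theta(\sqrt{\lambda\log n})=o(\lambda)$ and $8\lambda\le\rho w^2\le32\lambda$.

Take disjoint layers $V_1,\dots,V_r$ of $w$ vertices each, and let $H$ contain all pairs in consecutive layers. Join $s$ to each vertex of $V_1$ by $d$ paths of length two through new vertices. Join $t$ to each vertex of $V_r$ in the same way. These paths use $2dw+2\le n/2$ further vertices and form a fixed set $F$ of at most $n$ edges. Any remaining vertices are isolated. The input is $\Gamma\cup F$.

We check the promise. Consider a vertex set $S$ containing $s$ but not $t$. If $|S\cap V_1|<w/2$ or $|S\cap V_r|\ge w/2$, then at least $dw/2\ge\lambda$ edges of $F$ leave $S$. Otherwise, for some $i$, both $S\cap V_i$ and $V_{i+1}\setminus S$ have at least $w/2$ vertices.

Between two such fixed sets, the expected number of edges is at least $2\lambda$. There are fewer than $\lambda$ with probability at most $e^{-\lambda/4}$. There are at most $n4^w$ choices of the two sets, and $n4^we^{-\lambda/4}=o(1)$. By Menger's theorem, the input is legal with probability $1-o(1)$.

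A machine holds $w/k=O(\sqrt{\log n})$ vertices of a layer in expectation. It holds more than $3\log n$ with probability at most $n^{-3}$. Fix the randomness so that this happens for no machine and no layer. The distribution of $\Gamma$ is then $\varepsilon$-thin.

We have $\mu=\rho w^2(r-1)=\Theta(n\sqrt{\lambda/\log n})$, and hence $n\le c\mu/\ln(k+1)$. Every $s$-$t$ path has at least $r-1\ge5$ edges. A solution therefore has total length at least $\lambda(r-1)\ge\mu/32$. Lemmas 1 and 5 give $(B+1)k^2T>c\mu/\ln(k+1)$, which proves the theorem. ∎

### 3.2 Edge Coloring: More Machines Can Be Slower

Here the input has maximum degree at most $\Delta$, and $\Delta$ is known. A solution has one record $(e,\chi)$ for each edge, where $\chi\in[2\Delta-1]$ and adjacent edges receive different colors.

**Theorem 3.** *There is a constant $C$ such that, for $\Delta\ge C\log n$, $(2\Delta-1)$-edge coloring*

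*(a) can be solved w.h.p. without communication if $k\le\Delta/(C\log n)$;*

*(b) takes $\tilde\Theta(n\Delta/k^2)$ rounds if $C\Delta\le k\le n/\log^2 n$.*

For example, take $\Delta=n^{1/4}$. Increasing the number of machines by a factor of $O(\log n)$ raises the complexity from zero to $\tilde\Theta(n^{3/4})$ rounds.

*Proof.* (a) Form $k$ disjoint palettes of $\lfloor(2\Delta-1)/k\rfloor$ colors each. For $i\le j$, machine $M_i$ colors the edges between $M_i$ and $M_j$ from palette $i+j\bmod k$. By a Chernoff bound, w.h.p. all these subgraphs have maximum degree at most $3\Delta/(2k)$. By Vizing's theorem the palettes suffice. At any vertex, edges leading to different machines use different palettes, so the coloring is proper.

(b) The upper bound follows from two published results. There is a randomized CONGEST algorithm for $(2\Delta-1)$-edge coloring that runs in $\operatorname{poly}(\log\log n)$ rounds w.h.p. [6]. The Conversion Theorem of [8] simulates an algorithm with $T'$ rounds, $M$ messages, and at most $\Delta'$ messages per vertex per round in $\tilde O(M/k^2+\Delta'T'/k)$ rounds. Here $M=\tilde O(n\Delta)$ and $\Delta'\le\Delta\le k$.

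For the lower bound, let $\gamma=1/576$, $\varepsilon=\gamma/8$, and $C\ge1/\varepsilon$. Let $H$ contain all pairs, set $\rho=\Delta/(2n)$, and take $G=\Gamma$. Its maximum degree is at most $\Delta$ with probability $1-o(1)$, and $\mu\ge n\Delta/8$. Fix the randomness with a balanced partition. The distribution is $\varepsilon$-thin because $\Delta/k\le\varepsilon$.

Fix a rule. Suppose it properly colors a typical $\Gamma$, with fewer than $\mu/8$ clean foreign edges. Since $60\varepsilon\le1/8$, at least $\mu/4$ edges are clean and not foreign. Write each as $uv$, where $h(v)$ outputs its record. By averaging, some split has $h(v)\in I$ and $h(u)\in J$ for at least $\mu/36$ of them.

For a fixed split, condition on the pairs that are not live. Take as slots the $q=n(2\Delta-1)\le16\mu$ pairs $(u,\chi)$, with $U_{(u,\chi)}=\{u\}$. Machine $M_i\in I$ claims $(u,\chi)$ if $h(u)\in J$ and it outputs a record $(uv,\chi)$ with $h(v)=M_i$. A proper coloring makes the claims disjoint. The clean edges above give distinct pairs $(i,u)$, so the score is at least $\mu/36\ge\gamma q$.

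Lemmas 1–4, with $b=1$ and $y=\mu/8$, now give
$$\frac12\le\frac1{10}+2^L3^k\left(2^{-\mu/216}+e^{-\Omega(\mu/\log k)}\right).$$
Since $k=o(\mu/\log k)$, we obtain $L=(B+1)k^2T=\Omega(n\Delta/\log k)$. ∎

## 4 A Matching Algorithm for Euler Tours

In this section we show that Theorem 1 is tight up to polylogarithmic factors. The machines first compress the graph to $\tilde O(nk)$ edges without communicating. They then run a parallel algorithm, using the following standard simulation (cf. [2]). A proof is in the Appendix.

**Lemma 6.** *Consider a deterministic CRCW PRAM algorithm with $P\le\operatorname{poly}(n)$ processors, $\operatorname{polylog} n$ steps, and $\operatorname{poly}(n)$ memory words of $O(\log n)$ bits. If each machine supplies $\tilde O(P/k)$ input words and requests $\tilde O(P/k)$ output words, the algorithm can be simulated in $\tilde O(P/k^2)$ rounds w.h.p.*

**Theorem 4.** *For $2\le k\le n$, an Euler tour of any connected $n$-vertex graph with even degrees can be listed in $\tilde O(n/k)$ rounds w.h.p.*

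*Proof.* Let $n_i$ be the number of vertices on $M_i$. W.h.p., $n_i=\tilde O(n/k)$ for all $i$.

For $i\le j$, machine $M_i$ processes the edges between $M_i$ and $M_j$ as follows. It removes cycles until a forest remains. The removed edges form a graph with even degrees, and $M_i$ computes an Euler tour of each nontrivial component of that graph.

Let $u_1,\dots,u_r$ be the vertices of one such component, in the order in which its tour first visits them. Cut the tour at these first visits. This gives $r$ trails, from $u_1$ to $u_2$, from $u_2$ to $u_3$, and so on, ending with one from $u_r$ to $u_1$. These trails and the individual forest edges are the *pieces*.

The pieces partition the edges of $G$. The pair $i,j$ produces at most $2(n_i+n_j)$ of them, so each machine holds $\tilde O(n)$ pieces.

Define the *skeleton* as the multigraph with one edge for each piece, joining its ends and weighted by its length. It has no loops. Each component above is replaced by a cycle on the same vertices, which preserves connectivity and the parity of every degree. So the skeleton has an Euler tour. Replacing each of its edges by the corresponding piece, reversed when necessary, gives an Euler tour of $G$.

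Atallah and Vishkin [1] compute the successor pointers of an Euler tour on a CRCW PRAM in logarithmic time, with a number of processors linear in the size of the graph. Apply their algorithm to the skeleton, after subdividing each edge to make it simple. Pointer jumping then gives, for each piece, its direction and the total length of the pieces before it.

By Lemma 6 with $P=\tilde O(nk)$, these values reach the machines holding the pieces in $\tilde O(n/k)$ rounds. Each machine then outputs the positions of the edges in its pieces. ∎

The same compression explains why a two-party reduction cannot prove Theorem 1. Divide the machines into a group of $j\le k/2$ machines and the rest. W.h.p. the first group hosts $N=\tilde O(jn/k)$ vertices. It compresses the edges among them into at most $2N$ pieces and sends their ends and lengths. The second group knows all other edges, so it can compute a tour and return each piece's direction and offset. This takes $\tilde O(jn/k)$ bits, which the $j(k-j)$ links between the groups can carry in $\tilde O(n/k^2)$ rounds.

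## 5 Conclusions

Letting any machine output any edge gives a quadratic speed-up for spanning trees, but only a linear one for listing Euler tours. For edge coloring with a given degree bound, the complexity under this criterion is not even monotone in $k$.

Several questions remain. Can an Euler tour be found faster than $\tilde\Theta(n/k)$ if only successor pointers are required? Is Theorem 2 tight? We have no matching algorithm for it. Finally, it would be interesting to remove the factor $\ln(k+1)$ from Lemma 2, and to close the logarithmic gap between the two ranges of Theorem 3.

## A Omitted Proofs

### A.1 Proof of Lemma 6

At a polylogarithmic cost in time, we may assume that no two processors access the same cell in the same step [14]. Divide the processors evenly among the machines.

Let $r$ be a sufficiently large multiple of $\lceil\log n\rceil$. Machine $M_1$ chooses a random polynomial of degree less than $r$ over a prime field whose size is polynomial in $n$ and exceeds both $k$ and the number of cells. It sends the polynomial to all machines. Each cell is stored on the machine given by the polynomial's value at its address, reduced modulo $k$. These locations are $r$-wise independent, and each equals a given machine with probability at most $2/k$.

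In one step a machine accesses $N=\tilde O(P/k)$ distinct cells, and this set does not depend on the polynomial. Let $y=\lceil8N/k\rceil+2r$. The probability that at least $y$ of the cells lie on a given machine is at most
$$\frac{\binom Nr(2/k)^r}{\binom yr}\le\left(\frac{4N}{ky}\right)^r\le2^{-r}.$$
By a union bound over links and steps, w.h.p. every link carries $\tilde O(P/k^2)$ requests per step. Replies return along the same links.

To load the input, the machines exchange the sizes of their parts and write the parts to consecutive cells. The same estimate covers these writes and the final reads. ∎
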